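\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newcommand{\Rp}{{\mathbb R}_+}
\newcommand{\CEA}{\operatorname{CEA}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Square-Root Law for Strategy Freedom in Claims Problems with Positively Dependent Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how reliably a rule for claims problems can preserve the equilibrium
orders of competing retailers when the supplier knows only their distribution.
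If the orders are associated and exceed the capacity with probability $\delta$,
some rule preserves the equilibrium, under every form of competition, with
probability at least $1-8\sqrt\delta$, whatever the number of retailers.
If they are affiliated, a fixed-path rule achieves $(1-\sqrt\delta)^2$.
The exponent $1/2$ is optimal, and for associated orders it becomes $1/(k+1)$
against coalitions of size $k$.
Some assumption on dependence is needed: for $n$ orders uniform on the feasible
set, the best probability is exactly $1/n$, attained by the constrained equal
awards rule.
In Cournot markets with concave inverse demand and convex costs, that rule
minimizes the worst-case gain from inflating an order, which vanishes exactly
when at least one eighth of the capacity is spare.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A claims problem asks how to divide a resource that falls short of the claims
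made on it. Its formal study goes back to \cite{ONeill1982} and is surveyed by
\cite{Thomson2019}. When the claims are orders placed with a supplier, the
choice of a rule affects the claims themselves, and the resulting inflation of
orders is one of the causes of the bullwhip effect \citep{Lee1997}. Among
retailers who do not compete, the constrained equal awards rule $\CEA$ removes
the incentive to inflate \citep{Sprumont1991,Cachon1999}.

Competition restores that incentive, because a large order can deprive a rival
of goods. \cite{Liu2012} showed this for two retailers. For linear Cournot
markets, \cite{Cho2014} found the exact conditions under which it happens and
built from them a rule that prevents it. \cite{Yamamoto2024} asked for a rule
that works under \emph{every} form of competition and called this requirement
strategy-freedom. The weighted rule $\CEA^w$ meets it when the equilibrium
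orders are proportional to the weight $w$. The supplier must therefore know the
equilibrium proportions. \citeauthor{Yamamoto2024} stressed that these can only
be estimated, and proved that any one rule is strategy-free for only a null set
of weights.

The present article determines what a supplier can achieve when he knows only
the distribution of the equilibrium orders. Let $\delta$ be the probability that
they exceed his capacity. Our main result is that, if the orders are positively
dependent in the sense of association, some rule preserves the equilibrium under
every form of competition with probability at least $1-8\sqrt\delta$. Neither
the number $n$ of retailers nor the marginal distributions enter the bound.
Against coalitions of $k$ retailers the failure probability is of order
$\delta^{1/(k+1)}$, and no rule has a better exponent, even for independent
orders. If the orders are affiliated, and in particular if they are independent,
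a continuous and monotonic rule achieves $(1-\sqrt\delta)^2$ against single
deviators. Its failure probability is optimal in the worst case up to a factor
that tends to $\sqrt2$ as $\delta\to0$. Weighted constrained equal awards rules
fall short of this rate: for independent positive orders and unrestricted $n$,
the best of them has worst-case failure probability of order
$\sqrt{\delta\log(1/\delta)}$.

We also obtain exact optima that do not require positive dependence. If the
orders have a symmetric nonincreasing density, then $\CEA$ maximizes the
probability of preserving the equilibrium among all rules. For the uniform
distribution on the feasible orders the maximum is $1/n$, although $\delta=0$.
Finally, for Cournot markets with concave inverse demand and convex costs, we
find the smallest worst-case gain from inflation that a rule can guarantee. In
these markets we also bound the gain left by a continuously strategy-free rule,
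the subject of the open problem of \cite{Yamamoto2024}. As in that article, our
results concern the survival of a given equilibrium; they do not exclude other
equilibria.

Two tools are borrowed. Intersecting all the coalitions that could have caused
an observation comes from codes with the identifiable parent property
\citep{Hollmann1998,Barg2001}. For independent orders we use a Bernoulli
decomposition of \cite{Aizenman2009}. A square root also appears in the problem
of identifying a deviator among independently randomizing players
\citep{Alon2024}; there the deviator does not know the others' random choices in
advance, whereas ours knows all the equilibrium orders. Other recent work on
inflated claims concerns audits \citep{Ertemel2026} and shortage games with
single-peaked payoffs \citep{Sanabria2026}.

We fix notation in \S~\ref{sec:prelim}. In \S~\ref{sec:criterion} we describe
the model and the criterion by which rules are compared. The results are proved
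in \S~\ref{sec:main}, and open problems are collected in
\S~\ref{sec:conclusion}. The bounds for $\CEA^w$ are proved in \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$ with $n\ge2$. For $x\in\Rp^N$ and $K\subseteq N$, we write
$x_K$ and $x_{-K}$ for the restrictions of $x$ to $K$ and to $N\setminus K$, and
$\sum x$ for the sum of the components. The symbols $\le$, $\wedge$, $\vee$ are
read componentwise, $e_i$ is the $i$th unit vector, $\one=(1,\dots,1)$, and
$t_+=t\vee0$.

A \emph{problem} is a pair $(E,c)\in\Rp\times\Rp^N$. A \emph{rule} $z$ assigns
to each problem a vector with
\[
 0\le z(E,c)\le c,\qquad \textstyle\sum z(E,c)=E\wedge\sum c .
\]
A \emph{weight} is a strictly positive vector $w$ with $\sum w=1$. The following
rules are those of \cite{Moulin1999}.

\begin{defi}
A \emph{path} is a continuous nondecreasing map
$a\colon[0,1]\to[0,\infty]^N$ from $0$ to $(\infty,\dots,\infty)$. Its
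\emph{fixed-path rule} is $z(E,c)=c\wedge a(t)$, where $t$ is chosen so that the
awards sum to $E\wedge\sum c$. The rule $\CEA^w$ is the fixed-path rule of the
ray through $w$, and $\CEA$ is the case of equal weights.
\end{defi}

Fixed-path rules are continuous and claims monotonic. Each claimant receives the
smaller of her claim and a cap that does not depend on it, so these rules induce
truthful orders from noncompeting retailers with single-peaked profits.

A \emph{chain} is a subset of $\Rp^N$ that is totally ordered by $\le$.

\begin{fact}\label{fact:chain}
Every chain lies on a path.
\end{fact}
\begin{proof}
Identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism, add the
points $0$ and $\one$ to the chain, and take the closure. The result is a
compact chain, on which $\lVert u-u'\rVert_1=\lvert\sum u-\sum u'\rvert$.
Parametrize it by $\sum u/n$ and interpolate linearly across the gaps.
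\end{proof}

We use two standard notions of positive dependence. A set $A\subseteq\Rp^N$ is
\emph{increasing} if $x\in A$ and $x\le y$ imply $y\in A$.

\begin{defi}
Let $X$ be a random vector in $\Rp^N$.
\begin{enumerate}
\item $X$ is \emph{associated} if
$\Pr(X\in A\cap B)\ge\Pr(X\in A)\Pr(X\in B)$ for all increasing Borel sets $A$
and $B$ \citep{Esary1967}.
\item $X$ is \emph{affiliated} if it is associated conditionally on each event
$X\in S_1\times\dots\times S_n$ of positive probability, where the $S_i$ are
Borel.
\end{enumerate}
\end{defi}

The second condition is implied by the definition of \cite{Milgrom1982}, who
condition on all sublattices. It holds when the components are independent, and
when $X$ has a log-supermodular density. Association is weaker. It holds, for
instance, whenever the $X_i$ are nondecreasing functions of a common family of
independent random variables.

\section{A new criterion}\label{sec:criterion}
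\subsection{Motivating model}
A supplier with capacity $E$ serves the retailers in $N$. If they receive the
quantities $y\in\Rp^N$, retailer $i$ earns $\pi_i(y)$. The retailers know the
payoff functions, and with unlimited supply they would order a Nash equilibrium
$x$ of the game $(\pi_i)_{i\in N}$. Once the supplier announces a rule $z$, they
face instead the \emph{order game}, with payoffs $\pi_i(z(E,c))$. The supplier
wants $x$ to remain an equilibrium.

So far this is the model of \cite{Yamamoto2024}. We drop the assumption that the
supplier knows $x$ up to scale. He regards $x$ as the realization of a random
vector $X$, and his rule may depend only on $E$ and on the law of $X$. He need
not know anything else about the payoffs. Throughout,
\[
 \delta=\Pr\bigl(\textstyle\sum X>E\bigr)
\]
is the \emph{shortage probability}.

Positive dependence of $X$ describes independent errors of estimation, or shocks
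that move the equilibrium orders in the same direction. It generally fails for
shocks that move sales from one retailer to another. The results of
\S\S~\ref{sec:exact} and~\ref{sec:cournot} do not assume it.

\subsection{Protected profiles}
In what follows, $1\le k<n$.

\begin{defi}
A rule $z$ \emph{$k$-protects} $x\in\Rp^N$ at $E$ if $\sum x\le E$ and
\[
 z_{-K}(E,(c_K,x_{-K}))=x_{-K}
\]
for every $K\subseteq N$ with $|K|\le k$ and every $c_K\in\Rp^K$. For $k=1$ we
say that $z$ \emph{protects} $x$. We write $p_k(z)$ for the probability that $z$
$k$-protects $X$ at $E$.\footnote{Since rules need not be measurable, $p_k(z)$
is formally the supremum of $\Pr(X\in S)$ over the Borel sets $S$ of
$k$-protected profiles. For a continuous rule these profiles form a closed set.}
\end{defi}

\begin{rem*}
\begin{enumerate}
\item A rule is strategy-free for $w$ in the sense of \cite{Yamamoto2024} if and
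only if it protects $\lambda w$ at $E$ whenever $0\le\lambda\le E$.
\item The game-theoretic meaning is the same as in that article. If $x$ is
protected, a unilateral deviation in the order game yields an outcome that the
deviator could also have produced with unlimited supply. Hence $x$ remains an
equilibrium for all payoffs of which it was one. If $\sum x\le E$ and $x$ is not
protected, some $i$ can produce an outcome $y$ with $y_{-i}\ne x_{-i}$. Taking
$\pi_i$ to be the indicator of $y$ and the other payoffs to be zero, we obtain a
game whose equilibrium $x$ is destroyed. Similarly, $k$-protection means that
rationing offers no new outcome to any coalition of at most $k$ retailers.
\end{enumerate}
\end{rem*}

We record one sufficient and one necessary condition for protection. Say that
$u\in\Rp^N$ \emph{$k$-covers} $x$ if
\begin{equation}\label{eq:cover}
 x\le u\quad\text{and}\quad
 \sum x+\sum_{i\in K}(u_i-x_i)\le E\ \text{ whenever }|K|\le k.
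\end{equation}
Again we omit $k$ when it is $1$.

\begin{lem}\label{lem:cover}
\begin{enumerate}
\item A fixed-path rule $k$-protects every profile that is $k$-covered by a
point of its path.
\item If $\CEA^w$ protects $x$, then $\tau w$ covers $x$, where
$\tau=\max_jx_j/w_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u$ lie on the path and $k$-cover $x$, and let $c=(c_K,x_{-K})$ with
$|K|\le k$. By (\ref{eq:cover}), $\sum(c\wedge u)\le E\wedge\sum c$. The vectors
$c\wedge u$ and $z(E,c)$ are comparable, so $z(E,c)\ge c\wedge u$. The latter
agrees with $x$ outside $K$, which proves the first part.

For the second, let $j$ attain the maximum. Only the sets $K=\{i\}$ with
$i\ne j$ need checking in (\ref{eq:cover}). Let $c=(\tau w_i,x_{-i})$, with
awards $c\wedge\lambda w$. Since $j$ is served in full, $\lambda\ge\tau$. Thus
all claims are met, and $\sum c\le E$.
\end{proof}

Call $S\subseteq\Rp^N$ \emph{$E$-compatible} if $\sum(x\vee y)\le E$ whenever
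$x,y\in S$ differ in at most two components. The next lemma is a version of the
argument on bad pairs in \citet[\S~4]{Yamamoto2024}.

\begin{lem}\label{lem:compatible}
The profiles that a rule protects at $E$ form an $E$-compatible set.
\end{lem}
\begin{proof}
Let $x$ and $y$ be protected and differ in at most two components. If they are
comparable, the inequality is part of the definition of protection. Otherwise
$c=x\vee y$ satisfies $c_{-i}=x_{-i}$ and $c_{-j}=y_{-j}$ for some $i\ne j$. At
$c$, everyone other than $i$ is served in full, and so is everyone other than
$j$. Hence $\sum c\le E$.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{Positively dependent orders}
Throughout this subsection $r=k+1$.

\begin{thm}\label{thm:assoc}
If $X$ is associated, there is a rule $z$ with
\[
 p_k(z)\ge1-r^{r+1}\delta^{1/r}.
\]
In particular, some rule has $p_1(z)\ge1-8\sqrt\delta$.
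\end{thm}
\begin{proof}
We give a quota to every group of retailers and protect the profiles that
respect almost all quotas. Let $v=\delta^{1/r}$; we may assume $v<1$. For
$A\subseteq N$, put
\[
 b_A=\min\bigl\{b\ge0 \bigm| \Pr(\textstyle\sum X_A>b)\le v\bigr\}.
\]
The minimum exists even if $v=0$, since then $\sum X\le E$ almost surely. For
every partition of $N$ into possibly empty parts $A_1,\dots,A_r$, we have
\begin{equation}\label{eq:quotas}
 b_{A_1}+\dots+b_{A_r}\le E.
\end{equation}
Otherwise there would be real numbers $t_l<b_{A_l}$ with $\sum_lt_l\ge E$. The
$r$ events $\sum X_{A_l}>t_l$ are increasing, and each has probability greater
than $v$. By association their intersection has probability greater than
$v^r=\delta$. This is impossible, as the intersection implies a shortage.

Now form a random partition by placing each retailer, independently and
uniformly, in one of $r$ parts. For a fixed $x$, let $\beta(x)$ be the
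probability that $\sum x_{A_l}>b_{A_l}$; it does not depend on $l$. The
expectation of $\beta(X)$ is at most $v$. By Markov's inequality, the Borel set
\[
 S=\{x\in\Rp^N\mid\beta(x)<r^{-r-1}\}
\]
satisfies $\Pr(X\in S)\ge1-r^{r+1}v$. It remains to find a rule that
$k$-protects every member of $S$.

Given a claims vector $c$, call $K\subseteq N$ \emph{suspect} if $|K|\le k$ and
$c_{-K}=x_{-K}$ for some $x\in S$. Let $I=I(c)$ be the intersection of the
suspect sets, with $I=N$ if there are none. We claim that
\begin{equation}\label{eq:innocent}
 \textstyle\sum c_{-I}\le E.
\end{equation}
We may assume that there is a suspect set $K_1$. For each member of
$K_1\setminus I$, choose a suspect set that omits her. Allowing repetitions, we
obtain suspect sets $K_1,\dots,K_r$ with intersection $I$. Let $x^l\in S$ agree
with $c$ outside $K_l$.

For $j\notin I$, let $d_j$ be the number of indices $l$ with $j\in K_l$. Then
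$d_j\le k$ and $\sum_{j\notin I}d_j\le kr$. Concavity of the logarithm gives
$1-d/r\ge r^{-d/k}$ for $0\le d\le k$. Hence the random partition satisfies
\begin{equation}\label{eq:avoid}
 (A_l\setminus I)\cap K_l=\emptyset\quad\text{for every }l
\end{equation}
with probability $\prod_{j\notin I}(1-d_j/r)\ge r^{-r}$. On the other hand, the
probability that $\sum x^l_{A_l}>b_{A_l}$ for some $l$ is at most
$\sum_l\beta(x^l)<r^{-r}$. So some partition satisfies both (\ref{eq:avoid}) and
$\sum x^l_{A_l}\le b_{A_l}$ for every $l$. For this partition,
(\ref{eq:quotas}) gives
\[
 \sum c_{-I}=\sum_{l=1}^r\ \sum_{j\in A_l\setminus I}x^l_j
 \le\sum_{l=1}^rb_{A_l}\le E,
\]
which is (\ref{eq:innocent}).

When $\sum c>E$, let $z(E,c)$ serve everyone outside $I(c)$ in full and divide
the remainder within $I(c)$ in proportion to the claims. This is possible by
(\ref{eq:innocent}). On all other problems let $z$ be $\CEA$. Take $x\in S$. The
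empty set is suspect for $c=x$, so $\sum x\le E$. If $c=(c_K,x_{-K})$ with
$|K|\le k$, then $K$ is suspect, so $I(c)\subseteq K$ and everyone outside $K$
is served in full.
\end{proof}

The exponent cannot be improved, for any $k$ and any $n>k$.

\begin{prop}\label{prop:sharp}
Let $0<\delta\le1/r!$. There are a capacity $E$ and independent orders with
shortage probability $\delta$ such that every rule $z$ has
\[
 p_k(z)\le\Bigl(1-\frac{(r!\,\delta)^{1/r}}{r}\Bigr)^{r}
 \le1-\tfrac12\delta^{1/r}.
\]
\end{prop}
\begin{proof}
Let $X_1,\dots,X_r$ be independent and uniform on $[0,1]$, and let the other
orders be $0$. Put $\epsilon=(r!\,\delta)^{1/r}\le1$ and $E=r-\epsilon$. The
shortage probability is $\epsilon^r/r!=\delta$.

Let $S$ consist of the $k$-protected profiles in the support of $X$; we may
assume that it is nonempty. For $x^1,\dots,x^r\in S$, the vector
$c=(x^1_1,\dots,x^r_r,0,\dots,0)$ differs from $x^i$ only within the $k$-element
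set $\{1,\dots,r\}\setminus\{i\}$. Thus each $i\le r$ is served in full at $c$,
and $\sum c\le E$. The numbers $t_i=\sup_{x\in S}x_i$ therefore sum to at most
$E$, and
\[
 p_k(z)\le t_1\cdots t_r\le(1-\epsilon/r)^r\le e^{-\epsilon}\le1-\epsilon/2 .
 \qedhere
\]
\end{proof}

The rule of Theorem~\ref{thm:assoc} need not be continuous or monotonic. Under
affiliation we can have both properties, and a constant close to the bound
$(1-\sqrt{\delta/2})^2$ that Proposition~\ref{prop:sharp} gives for $k=1$.

\begin{thm}\label{thm:affil}
If $X$ is affiliated, there is a fixed-path rule $z$ with
\[
 p_1(z)\ge(1-\sqrt\delta)^2 .
\]
\end{thm}
\begin{proof}
Let $v=\sqrt\delta$, and write $S(C)$ for the set of profiles covered by some
point of $C$. By Fact~\ref{fact:chain} and Lemma~\ref{lem:cover}, it suffices to
find a compact chain $C$ with $\Pr(X\in S(C))\ge(1-v)^2$.

We first treat an affiliated law $\mu$ that is supported on a product of finite
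sets and has shortage probability at most $v^2$. Starting from this product, we
delete one face at a time until nothing is left. Let $R$ be the current product,
with least point $l$ and greatest point $u$. Choose $i$ maximizing $u_i-l_i$,
and put
\begin{gather*}
 T=\{x\in R\mid x_i=u_i\},\qquad B=\{x\in R\mid x_i=l_i\},\\
 U=\{x\in\Rp^N\mid u_i+\textstyle\sum x_{-i}>E\}.
\end{gather*}
If $\mu(T)=0$ or $\mu(T\cap U)>v\mu(T)$, delete $T$ and call it
\emph{abandoned}. Otherwise delete $B$, call it \emph{retained}, and record the
point $u$. The deleted faces partition the original product. The recorded points
form a chain, because the products are nested.

On an abandoned face, $U$ coincides with the event of a shortage. So if the
union $W$ of the abandoned faces has positive measure, then $v\mu(W)<v^2$. In
all cases $\mu(W)\le v$.

On a retained face we have
\begin{equation}\label{eq:retained}
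 \mu(B\cap U)\le v\mu(B).
\end{equation}
This is clear if $B=T$ or $\mu(B)=0$. Otherwise, condition on the product set
$T\cup B$. The increasing sets $U$ and $\{x\mid x_i\ge u_i\}$ are then
nonnegatively correlated, whence $\mu(U\mid B)\le\mu(U\mid T)\le v$. Moreover,
the recorded point $u$ covers each $x\in B\setminus U$: we have $x\le u$, and
the choice of $i$ gives
\[
 \sum x+\max_j(u_j-x_j)=\sum x+u_i-l_i=u_i+\sum x_{-i}\le E.
\]
Summing (\ref{eq:retained}) over the retained faces, we see that the covered
profiles have measure at least $(1-v)(1-\mu(W))\ge(1-v)^2$.

For general $X$, let $X^m_i=m\wedge2^{-m}\lfloor2^mX_i\rfloor$. The vector $X^m$
is affiliated, being obtained by a nondecreasing map in each component. Its
shortage probability is at most $\delta$, since $X^m\le X$. Thus there is a
finite chain $C_m$ with $\Pr(X^m\in S(C_m))\ge(1-v)^2$. A point that covers any
profile lies in $[0,E]^N$, so we may assume $0\in C_m\subseteq[0,E]^N$. Pass to
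a subsequence along which $C_m$ converges in the Hausdorff metric to a compact
set $C$. Comparability and covering are closed relations. Hence $C$ is a chain,
and $X\in S(C)$ whenever $X^m\in S(C_m)$ for infinitely many $m$. The latter
event has probability at least $(1-v)^2$.
\end{proof}

For example, with affiliated orders, a capacity at the $(1-\epsilon^2/4)$-quantile
of the total order suffices to preserve the equilibrium with probability
$1-\epsilon$. For independent orders the path can be written down explicitly,
and it also handles coalitions.

\begin{thm}\label{thm:indep}
Let $X$ have independent components, and let $0<v<1$. There is a fixed-path rule
$z$, depending only on $v$ and the law of $X$, such that for every $E$ and
every $k<n$,
\begin{equation}\label{eq:indep}
 p_k(z)\ge(1-v)^k\bigl(1-\delta/v^k\bigr).
\end{equation}
For $v=\delta^{1/r}$ the right-hand side is $(1-\delta^{1/r})^r$. If the
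components are identically distributed, one may take $z=\CEA$.
\end{thm}
\begin{proof}
Let $Q_i$ be the quantile function of $X_i$. For $0<t<1$, put
\[
 L_i(t)=Q_i((1-v)t),\qquad H_i(t)=Q_i(1-vt).
\]
Then $L_i\le H_i$, the function $L_i$ is nondecreasing, and $H_i$ is
nonincreasing. Take mutually independent variables $t_i$ and $\xi_i$
$(i\in N)$, where $t_i$ is uniform on $(0,1)$ and $\xi_i\in\{0,1\}$ equals $1$
with probability $v$. As in \citet[Theorem~2.2]{Aizenman2009}, we may assume
\[
 X_i=L_i(t_i)+\xi_iM_i,\qquad M_i=H_i(t_i)-L_i(t_i),
\]
because the right-hand side of the first equation is $Q_i$ evaluated at a
uniform variable.

For $m\ge0$, define
\[
 u_i(m)=\sup_{0<t<1}\bigl(H_i(t)\wedge(L_i(t)+m)\bigr).
\]
For any $t$ and $t'$, either $H_i(t')\le H_i(t)$ or $L_i(t')\le L_i(t)$.
Consequently
\[
 H_i(t)\wedge(L_i(t)+m)\le u_i(m)\le H_i(t)\vee(L_i(t)+m)
\]
for every $t$. Taking $t=t_i$, we obtain
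\begin{equation}\label{eq:window}
 0\le u_i(m)-X_i\le M_i\vee m\qquad\text{if $M_i\le m$ or $\xi_i=0$.}
\end{equation}
The points $u(m)$ form a chain. Let $z$ be the rule of a path containing it. For
identical distributions the chain lies on the diagonal, and $\CEA$ will do.

Let $J$ consist of the $k$ indices with the largest $M_i$, ties being broken by
index, and let $D$ be the event
\[
 \sum_{i\in J}H_i(t_i)+\sum X_{-J}>E.
\]
Conditionally on $(t_i)_{i\in N}$, the set $J$ is fixed and $D$ is independent
of $\xi_J$. If $D$ occurs and $\xi_i=1$ for all $i\in J$, there is a shortage.
Hence
\begin{equation}\label{eq:D}
 v^k\Pr(D)\le\delta.
\end{equation}
Suppose instead that $D$ fails and $\xi_i=0$ for all $i\in J$, an event of
probability $(1-v)^k(1-\Pr(D))$. Then $\sum X+\sum M_J\le E$. With
$m=\min_{i\in J}M_i$, inequality (\ref{eq:window}) holds for every $i$, so any
$k$ of the numbers $u_i(m)-X_i$ sum to at most $\sum M_J$. Thus $u(m)$
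$k$-covers $X$, and (\ref{eq:indep}) follows from Lemma~\ref{lem:cover}.
\end{proof}

In the following case the supplier does not even need to know the law of $X$.

\begin{cor}\label{cor:iid}
Suppose that the orders are independent and identically distributed
conditionally on some random state. Then, for every $E$ and every $k<n$,
\[
 p_k(\CEA)^{1/r}+\delta^{1/r}\ge1 .
\]
For $n=r$, equality can hold at every value of $\delta$.
\end{cor}
\begin{proof}
Inequality (\ref{eq:indep}) holds for $\CEA$ in each state and is affine in the
two probabilities, so it holds unconditionally. Let $v$ tend to $\delta^{1/r}$.
For equality, let $E=k+\frac12$ and let the $X_i\in\{0,1\}$ be independent, each
equal to $1$ with probability $\delta^{1/r}$. The only profile in the support
that $\CEA$ $k$-protects is $0$.
\end{proof}

For orders that are not identically distributed, one might hope to replace the
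path by a well-chosen ray. This costs exactly a factor of order
$\sqrt{\log(1/\delta)}$, as we prove in \ref{sec:app}.

\begin{thm}\label{thm:weighted}
Let $0<\delta_0\le1/e$ and $\ell=\log(1/\delta_0)$.
\begin{enumerate}
\item If the orders are independent and strictly positive, there is a weight $w$
such that $p_1(\CEA^w)\ge1-4\sqrt{\delta_0\ell}$ at every $E$ with
$\delta\le\delta_0$.
\item For some $n$ and $E$, there are independent, strictly positive orders with
$\delta\le\delta_0$ such that $p_1(\CEA^w)\le1-\frac16\sqrt{\delta_0\ell}$ for
every weight $w$.
\end{enumerate}
\end{thm}

\subsection{Exactly optimal rules}\label{sec:exact}
We now drop positive dependence. For $F\ge0$, let
\[
 S^*(F)=\bigl\{y\in\Rp^N\bigm|\textstyle\sum y+\max_iy_i-\min_iy_i\le F\bigr\}.
\]

\begin{lem}\label{lem:rearrange}
Let $f$ be a probability density on $\Rp^N$ that is symmetric and nonincreasing
in each variable. Every $F$-compatible Borel set $S$ satisfies
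\[
 \int_Sf\le\int_{S^*(F)}f.
\]
If $f$ is strictly decreasing in each variable, equality holds only when $S$ and
$S^*(F)$ differ by a null set.
\end{lem}
\begin{proof}
Fix $\eta>0$. For $y\in S$, let $i$ index the smallest component of $y$. Raise
that component until the sum is $F+\eta$, and call the result $c$. Let $j$ index
the largest component of $c$, and let $\Psi(y)$ be $c$ with $c_j$ replaced by
$y_i$. Ties occur only on finitely many hyperplanes, which we remove from $S$.

The map $\Psi$ is injective. Indeed, $y_i$ is smaller than every component of
$c$, so $\Psi(y)$ determines the index $j$ and the value $y_i$. It then
determines $c$, since $\sum c=F+\eta$. If $y,y'\in S$ led to the same $c$
through different indices $i$, they would differ in two components and satisfy
$y\vee y'=c$, contrary to compatibility. So the index $i$ is determined too, and
with it $y$.

The map $\Psi$ preserves volume. On a piece where $j=i$, it is the identity. On
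a piece with given $i\ne j$, it replaces $(y_i,y_j)$ by
$(F+\eta-\sum y_{-i},\,y_i)$ and fixes the other components, so it is affine
with determinant $1$.

The image lies in $S^*(F+\eta)$, because the components of $\Psi(y)$ other than
the smallest sum to $\sum c_{-j}$, and the largest is at most $c_j$. Finally, up
to a permutation, $\Psi(y)$ is the vector $y^\eta$ obtained from $y$ by lowering
its largest component to $F+\eta-\sum y_{-i}$ if it exceeds that number.
Therefore
\[
 \int_Sf(y)\,dy\le\int_Sf(y^\eta)\,dy=\int_{\Psi(S)}f\le\int_{S^*(F+\eta)}f .
\]
Letting $\eta$ decrease to $0$ gives the inequality.

The difference $f(y^\eta)-f(y)$ is nonnegative and does not decrease as $\eta$
decreases. In the case of equality its integral over $S$ tends to $0$, so it
vanishes almost everywhere on $S$ for each $\eta$. If $f$ is strictly
decreasing, then $y^\eta=y$, that is, $y\in S^*(F+\eta)$, for almost all
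$y\in S$. Thus $S\subseteq S^*(F)$ up to a null set. As $f$ is then positive,
the last assertion follows.
\end{proof}

\begin{thm}\label{thm:optimal}
Let $X=q+Y$, where $q\in\Rp^N$ is fixed and $Y$ has a density on $\Rp^N$ that is
symmetric and nonincreasing in each variable. At every $E$, any fixed-path rule
whose path contains $\{q+t\one\mid t\ge0\}$ maximizes $p_1$ among all rules. In
particular, $\CEA$ is optimal when $q=0$.
\end{thm}
\begin{proof}
Let $F=E-\sum q$. If $F<0$, every rule has $p_1=0$. Otherwise, for
$y\in S^*(F)$, the point $q+(\max_iy_i)\one$ covers $q+y$. So the stated rule
protects all of $q+S^*(F)$. For an arbitrary rule, the vectors $y\in\Rp^N$ such
that $q+y$ is protected form an $F$-compatible set by
Lemma~\ref{lem:compatible}, and Lemma~\ref{lem:rearrange} applies to its Borel
subsets.
\end{proof}

The Theorem covers independent errors that are uniform, with a common width,
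around an arbitrary forecast. It also shows that Theorem~\ref{thm:assoc} is
false without an assumption on dependence.

\begin{cor}\label{cor:simplex}
Let $E>0$, and let $X$ be uniform on $\{x\in\Rp^N\mid\sum x\le E\}$, so that
$\delta=0$. Then $\max_zp_1(z)=p_1(\CEA)=1/n$.
\end{cor}
\begin{proof}
The maximum is the ratio of the volume of $S^*(E)$ to that of the simplex. By
symmetry we may restrict both sets to $x_1\ge\dots\ge x_n$. Use the coordinates
$g_l=x_l-x_{l+1}\ge0$, where $x_{n+1}=0$. The two sets are then given by
$\sum_{l<n}(l+1)g_l+ng_n\le E$ and by $\sum_{l\le n}lg_l\le E$. The ratio of
their volumes is $n!/(n!\cdot n)$.
\end{proof}

\subsection{Cournot competition}\label{sec:cournot}
We finally measure the incentive to inflate at profiles that need not be
protected. A \emph{Cournot market} has payoffs
$\pi_i(y)=y_iP(\sum y)-\kappa_i(y_i)$, where $P$ is differentiable and concave
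with $P'<0$, and each $\kappa_i$ is differentiable and convex. For an
equilibrium $x$ with $\sum x\le E$, write
\[
 s=E-\textstyle\sum x,\qquad b=-P'(\textstyle\sum x).
\]
Every $x\in\Rp^N$ is an equilibrium of the market with payoffs
$\pi_i(y)=y_i(x_i+\sum x-\sum y)$, which has linear demand, constant unit costs,
and $b=1$. We call it the \emph{linear market of $x$}.

\begin{lem}\label{lem:gain}
Suppose that retailer $i$ deviates from $x$ in the order game, and that her
rivals lose $d$ units in total. If $d=0$, she does not gain. If $d>0$, she
receives $y_i=x_i+s+d$, and her gain is at most
\[
 b\bigl(d(x_i-s)-s^2\bigr)=b\bigl(y_i(x_i-s)-x_i^2\bigr)\le by_i(y_i/4-s).
\]
In the linear market of $x$, her gain equals the left-hand side.
\end{lem}
\begin{proof}
If $d=0$, the deviation was available with unlimited supply. If $d>0$, the
awards sum to $E$, which gives the value of $y_i$. Write $P_0=P(\sum x)$. By
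concavity, $P(E)\le P_0-bs$. By convexity and the first-order condition at $x$,
\[
 \kappa_i(y_i)-\kappa_i(x_i)\ge\kappa_i'(x_i)(y_i-x_i)\ge(P_0-bx_i)(y_i-x_i).
\]
Hence the gain is at most $bx_i(y_i-x_i)-bsy_i$, with equality throughout in the
linear market. The last inequality of the Lemma is $x_i(y_i-x_i)\le y_i^2/4$.
\end{proof}

Fix $E>0$ and $0\le s\le E$. Let $\Gamma(z,s)$ be the supremum of a deviator's
gain under $z$, divided by $b$, over all Cournot markets and all their
equilibria $x$ with $\sum x=E-s$.

\begin{thm}\label{thm:cournot}
For a weight $w$, let $\gamma=\max_{i\ne j}w_i/(w_i+w_j)$. Then
\[
 \Gamma(\CEA^w,s)=\gamma E\,(\gamma E/4-s)_+ ,
\]
and every rule $z$ satisfies
\[
 \Gamma(z,s)\ge\Gamma(\CEA,s)=\frac E2\Bigl(\frac E8-s\Bigr)_+ .
\]
Thus $\CEA$ preserves every Cournot equilibrium with $\sum x\le\frac78E$, and no
rule does so for a constant larger than $\frac78$.
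\end{thm}
\begin{proof}
Suppose that under $\CEA^w$ a deviation of $i$ causes a rival $j$ to be
rationed. Then $j$ receives $\lambda w_j$ and $i$ receives
$y_i\le\lambda w_i$ for some $\lambda$. As $y_i+\lambda w_j\le E$, we get
$y_i\le\gamma E$, and Lemma~\ref{lem:gain} gives the upper bound. For the lower
bound, assume $s<\gamma E/4$ and let $(i,j)$ attain $\gamma$. Take the linear
market with $x_i=\gamma E/2$, $x_j=E-s-x_i$, and all other components $0$. Since
$x_j>(1-\gamma)E$, an order of $E$ brings $i$ exactly $\gamma E$. She gains
$\gamma E(\gamma E/4-s)$.

Now let $z$ be arbitrary and $s<E/8$. Put $t=3E/4-s>E/2$. At the claims
$(t,t,0,\dots,0)$, one of the first two retailers, say the first, receives at
least $E/2$. In the linear market of $x=(E/4,t,0,\dots,0)$, she gains at least
$\frac E2(\frac E4-s)-\frac{E^2}{16}=\frac E2(\frac E8-s)$ by ordering $t$.
\end{proof}

Following \cite{Yamamoto2024}, call $z$ \emph{continuously strategy-free} for
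$w$ if for each $\epsilon>0$ there is $\eta(\epsilon)>0$ with the following
property: whenever $0\le\lambda\le E$ and
$\lVert x_{-i}-\lambda w_{-i}\rVert_1<\eta(\epsilon)$, every order of $i$
against $x_{-i}$ costs her rivals less than $\epsilon$ units in total. In
Cournot markets, such a rule removes all incentive to inflate near the ray
through $w$ as soon as some capacity is spare. With no spare capacity, a gain of
first order in the distance from the ray is unavoidable.

\begin{cor}\label{cor:csf}
\begin{enumerate}
\item Let $z$ be continuously strategy-free for $w$. Let $x$ be a Cournot
equilibrium with $\sum x\le E$ and
$\lVert x-(\sum x)w\rVert_1<\eta(\epsilon)$. Then retailer $i$ can gain at most
$b(\epsilon x_i-s^2)_+$. In particular, $x$ remains an equilibrium if
$s\ge\sqrt{\epsilon E}$.
\item Let $z$ be any rule, $w$ a weight, and $0<t<m=E(w_1\wedge w_2)$. In the
linear market of at least one of the two profiles $Ew\pm t(e_1-e_2)$, some
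retailer can gain at least $t(m-t)$.
\end{enumerate}
\end{cor}
\begin{proof}
The first part is Lemma~\ref{lem:gain} with $d<\epsilon$. For the second, the
claims $Ew+t(e_1+e_2)$ are cut by $2t$ in total. One of the first two retailers,
say the first, is cut by at most $t$, so her rivals are cut by $d\ge t$. These
claims arise from her deviation at $x=Ew-t(e_1-e_2)$, where $s=0$. She gains
$dx_1\ge t(m-t)$.
\end{proof}

\begin{rem*}
Our upper bounds on $p_1$ do not rest on contrived payoffs. Let $L>\sigma$, and
consider the profiles $x\ge L\one$ with $0\le s\le\sigma$ that remain equilibria
of their linear markets under a given rule. By Lemma~\ref{lem:gain}, every
deviation from such a profile has $d\le\sigma^2/(L-\sigma)$. Adding the losses
of $N\setminus\{i\}$ and of $N\setminus\{j\}$ in the proof of
Lemma~\ref{lem:compatible} shows that these profiles form an
$(E+2\sigma^2/(L-\sigma))$-compatible set. Now add $L$ to every order and $nL$
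to the capacity, and apply Lemma~\ref{lem:rearrange}. The bound of
Corollary~\ref{cor:simplex}, and that of Proposition~\ref{prop:sharp} for $n=2$,
then hold for linear Cournot markets, up to errors that tend to $0$ as
$L\to\infty$.
\end{rem*}

\section{Concluding remarks}\label{sec:conclusion}
Exact strategy-freedom requires exact knowledge of the equilibrium proportions.
We have shown that, for associated orders, knowledge of their distribution is
enough to preserve the equilibrium outside an event whose probability is of the
order of the square root of the shortage probability (Theorem~\ref{thm:assoc}).
This order is optimal in the worst case (Proposition~\ref{prop:sharp}), and for
affiliated orders fixed-path rules attain it (Theorem~\ref{thm:affil}).

Three questions remain open. First, for affiliated orders, the best constant in
front of $\sqrt\delta$ lies between $\sqrt2$ and $2$, and we do not know its
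value. Second, we do not know whether fixed-path rules attain the order
$\sqrt\delta$, uniformly in $n$, under association alone. Third, the computation
in Corollary~\ref{cor:simplex} shows that points of the diagonal $k$-cover a
fraction $k!/n^k$ of the feasible profiles. No rule $k$-protects more when
$k=1$, and it would be interesting to know whether this holds for every $k$.

\appendix

\section{The best weighted constrained equal awards rule}\label{sec:app}
\begin{proof}[Proof of Theorem~\ref{thm:weighted}, part 1]
We use the notation of the proof of Theorem~\ref{thm:indep}, with $k=1$ and
$v=\sqrt{\delta_0/\ell}$. Write $J=\{j\}$ and $M=M_j=\max_iM_i$. Fix a number
$m\ge0$ with $\Pr(M<m)\le v\le\Pr(M\le m)$. The vector $u(m)$ is strictly
positive because the orders are. Let $w$ be the weight proportional to it; this
weight does not depend on $E$. By independence,
\[
 v\le\prod_i\bigl(1-\Pr(M_i>m)\bigr)\le\exp\Bigl(-\sum_i\Pr(M_i>m)\Bigr),
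\]
so $\sum_i\Pr(M_i>m)\le\log(1/v)\le\ell$.

Consider four events: $M<m$; $\xi_j=1$; $\xi_i=1$ for some $i$ with $M_i>m$; and
$D$. Their probabilities are at most $v$, $v$, $v\ell$, and, by (\ref{eq:D}),
$\delta_0/v$. Since $\ell\ge1$, these sum to at most $4\sqrt{\delta_0\ell}$. If
none of the events occurs, then (\ref{eq:window}) gives $0\le u_i(m)-X_i\le M$
for every $i$, and $\sum X+M\le E$. Thus $u(m)$ covers $X$, and $\CEA^w$
protects $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}, part 2]
Choose $\nu\ge\frac12$ with $2\nu e^{-2\nu}=\delta_0$, and let
$\rho=\nu e^{-\nu}<1$. Then $\ell\le2\nu$, so $\sqrt{\delta_0\ell}\le2\rho$. It
suffices to make every $\CEA^w$ fail with probability at least $\rho/3$.

Take an integer $h>\nu+\rho$ so large that $\theta=(1-\nu/(2h))^{2h-1}$ lies
between $\frac23e^{-\nu}$ and $2e^{-\nu}$. Let $n=2h+1$ and $H=4h+1$.
Independently, each retailer $i\le2h$ is \emph{low} ($X_i=1$) with probability
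$\nu/(2h)$, is \emph{high} ($X_i=H+2$) with probability $\rho/(2h)$, and has
$X_i=H$ otherwise. Let $X_n=G$ be a constant with $G>(H+1)(2hH+1)$, and let
$E=G+2hH+1$. A shortage requires that some retailer be high and none be low.
Hence $\delta\le\rho\theta\le\delta_0$.

Given $w$, put $u=Gw/w_n$. By Lemma~\ref{lem:cover}, a protected realization $x$
satisfies
\begin{equation}\label{eq:necessary}
 \tau u_i-x_i\le E-\textstyle\sum x\quad\text{for all }i,
 \qquad\text{where }\tau=\max_jx_j/u_j\ge1 .
\end{equation}
Let $i\le2h$. If $u_i>H+1$ and $i$ is the only low retailer, then
$E-\sum x\le H<u_i-x_i$, which violates (\ref{eq:necessary}). If $u_i\le H+1$
and $i$ is high, then $\tau\ge1+1/(H+1)$, so
$\tau u_n-x_n\ge G/(H+1)>2hH+1\ge E-\sum x$, which again violates
(\ref{eq:necessary}).

If at least $h$ of these retailers have $u_i>H+1$, the rule therefore fails with
probability at least $\nu\theta/2\ge\rho/3$. Otherwise at least $h$ of them have
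$u_i\le H+1$, and it fails with probability at least
$1-e^{-\rho/2}\ge\rho/3$.
\end{proof}

\end{document}
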